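\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathbb M}
\newcommand{\bS}{\mathbb S}
\newcommand{\bT}{\mathbb T}
\newcommand{\bo}{\mathbf o}
\newcommand{\pom}{P_M^{\bo}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{{\rm d}}
\newcommand{\Su}{\mathop{{\sum}^{\neq}}}
\newcommand{\gred}{\gamma^{(2)}_{X,red}}
\newcommand{\ared}{\alpha^{(2)}_{X,red}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1}\par\nopagebreak\smallskip\noindent}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title{Strong mixing versus absolute regularity in covariance estimation for marked point processes}
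\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The $\chi^2$-test of Heinrich, L\"uck and Schmidt for the Palm mark distribution of a stationary marked point process in $\R^d$ uses a kernel covariance estimator which is consistent under $4+\delta$ moments and a $\beta$-mixing condition. We study how far $\beta$-mixing can be weakened to $\alpha$-mixing. For general kernels no rate is sufficient. In every dimension we construct processes whose maximal correlation coefficients decay at any prescribed rate, although the reduced covariance measure has infinite total variation and the estimator is inconsistent for some continuous kernel. For the class of kernels of bounded variation, the consistency theorem remains true with $\alpha$ in place of $\beta$ if and only if $\delta(d-3)\le 8$. This comes from a critical mixing exponent $d(d-1)/2$. For $d\ge4$ and given bandwidths, a Poisson process with dependent binary marks mixes at the critical rate, up to a logarithmic factor, while the test with rectangular kernel has, along a subsequence, any prescribed limiting type I error in $(0,1)$.

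\medskip\noindent
{\it MSC 2020}: Primary 60G55, 62M30; Secondary 60G60, 62G10, 62G20
\end{abstract}

\section{Introduction}

Asymptotic tests for marked point processes (MPPs) need a central limit theorem (CLT) and a consistent estimator of the limiting covariances. Heinrich, L\"uck and Schmidt \cite{HLS12} provide both for the empirical Palm mark distribution of a $\beta$-mixing MPP. They first show that the reduced covariance measure and its marked counterparts have finite total variation. From this they obtain an integral formula for the limiting covariances and the asymptotic unbiasedness of a kernel estimator, which they prove to be mean-square consistent; see \cite{HP10} for unmarked point processes (PPs). They point out that the weaker $\alpha$-mixing coefficient is enough for their CLT, and that models for which such distinctions matter seem hard to find \cite[end of Section~3]{HLS12}. The journal version \cite{HLS14} regards the distinction as irrelevant for most models.

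Later work has followed both notions. Heinrich and Pawlas \cite{HP13} derived finite total variation of higher-order cumulant measures from $\beta$-mixing rates, and Poinas \cite{Poi19} bounded $\beta$-mixing coefficients by product densities. Under $\alpha$-mixing, Biscio and Waagepetersen \cite{BW19} obtained a CLT and a subsampling variance estimator. It is classical that $\alpha$-mixing, and even $\rho$-mixing, does not imply $\beta$-mixing, see \cite{Bra05}. For random fields on $\Z^d$, however, this has no bearing on absolute summability of covariances, which follows from suitable moments and an $\alpha$-mixing rate. We know of no earlier result that decides whether the total variation bounds or the consistency theorem of \cite{HLS12} hold under $\alpha$-mixing.

We decide both questions. The total variation bounds fail in every dimension and at every mixing rate, even if the rate refers to the maximal correlation between arbitrary, possibly unbounded, sets. The variation in a ball of radius $R$ can exceed any prescribed function of order $o(R^d)$, whereas $O(R^d)$ needs only second moments. As a consequence, the consistency theorem fails for some continuous kernel.

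For kernels of bounded variation the answer depends on the dimension. The $\alpha$-mixing version of the assumptions in \cite{HLS12} gives consistency if, in addition, the mixing rate is $o(r^{-d(d-1)/2})$. This is automatic for $d\le3$. For $d\ge4$ we construct a marked Poisson process, adapted to the bandwidths, which misses this rate by a logarithmic factor. It satisfies the CLT, but the estimator with rectangular kernel converges to a wrong value along a subsequence.

The reason for these effects is that $\alpha$-mixing controls local Fourier transforms of the covariance measure, but not its variation. Our examples therefore carry their dependence in rapid oscillations. The main task is to show that no pair of distant events can detect these oscillations, which we do by combining the Poincar\'e inequality with a bound for Poisson likelihood ratios. Section~\ref{sec:not} fixes the notation. The results are stated in Section~\ref{sec:res} and proved in Section~\ref{sec:pro}. Section~\ref{sec:ex} applies them to standard kernels and to Ripley's $K$-function.

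\section{Stationary marked point processes}\label{sec:not}

We write $\|x\|$ for the Euclidean norm, $|z|$ for the maximum norm of $z\in\Z^d$, $|B|$ for volume and $B(x,r)$ for a closed Euclidean ball. Put $K_a=[-a,a]^d$ and $E_z=[-\frac12,\frac12)^d+z$. The Fourier transform is $\widehat h(\xi)=\int e^{-{\rm i}\langle\xi,x\rangle}h(x)\,\dd x$, and $\lesssim$ denotes inequality up to a constant factor.

\subsection{Second-order measures}

Let $X_M=\sum_p\delta_{(X_p,M_p)}$ be a stationary simple MPP with Polish mark space $\M$, unmarked PP $X$, intensity $\lambda>0$ and $\E X(E_\bo)^2<\infty$. Its Palm mark distribution is $\pom(C)=\lambda^{-1}\E X_M(E_\bo\times C)$, and $\pom(f)=\int f\,\dd\pom$. For bounded measurable $f,g:\M\to\R$ define $\mu_{f,g}$ and $\gamma_{f,g}$ on bounded Borel sets by
\begin{gather*}
\E\Su_{p,q}u(X_p,X_q-X_p)f(M_p)g(M_q)=\iint u(y,x)\,\dd y\,\mu_{f,g}(\dd x),\\
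\gamma_{f,g}(\dd x)=\mu_{f,g}(\dd x)-\lambda^2\pom(f)\pom(g)\,\dd x,
\end{gather*}
where $u$ is bounded with bounded support. For $f=g=1$ these are $\lambda\ared$ and $\lambda\gred$, where $\ared$ is the reduced second factorial moment measure and $\gred$ the reduced covariance measure. The two-point Palm mark distribution satisfies $\mu_{\ind_C,\ind_{C'}}(\dd x)=\lambda P_M^{\bo,x}(C\times C')\ared(\dd x)$.

\subsection{The smoothed covariance estimator}

A convex averaging sequence (CAS) is an increasing sequence of convex compact sets $W_k$ with inradii $\varrho(W_k)\to\infty$. Fix Borel sets $C_1,\dots,C_\ell\subseteq\M$ and put $f_i=\ind_{C_i}-\pom(C_i)$ and $\mu_{ij}=\mu_{f_i,f_j}=\gamma_{f_i,f_j}$. Let
\[
Y_k(C_i)=|W_k|^{-1/2}\sum_p\ind_{W_k}(X_p)f_i(M_p),\qquad
\sigma_{ij}=\lim_{k\to\infty}\E\,Y_k(C_i)Y_k(C_j).
\]
The estimator called $(\widehat\sigma^{(3)}_{ij})_k$ in \cite{HLS12} is
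\begin{align*}
\widehat\sigma_{ij,k}={}&\frac1{|W_k|}\sum_p\ind_{W_k}(X_p)\bigl(\ind_{C_i\cap C_j}(M_p)-\pom(C_i)\pom(C_j)\bigr)\\
&+\Su_{p,q}\frac{\ind_{W_k}(X_p)\ind_{W_k}(X_q)f_i(M_p)f_j(M_q)}{|(W_k-X_p)\cap(W_k-X_q)|}\;w\Bigl(\frac{\|X_q-X_p\|}{a_k}\Bigr).
\end{align*}
Throughout, a {\it kernel} $w$ is a bounded, non-negative, symmetric Borel function which vanishes outside $[-1,1]$ and is continuous at $0$ with $w(0)=1$. {\it Bandwidths} are positive numbers with
\begin{equation}\label{band}
a_k\to\infty,\qquad a_k\le\varrho(W_k)/(2d),\qquad a_k^{3d}/|W_k|\to0 .
\end{equation}
This is Condition $(wb)$ of \cite{HLS12}, with $a_k=b_k|W_k|^{1/d}$ and the support of $w$ normalized. By \cite[(2.2)]{HLS12}, the denominator in the double sum is at least $|W_k|/2$ when $\|X_q-X_p\|\le a_k$. The definition of $\mu_{ij}$ gives
\begin{equation}\label{mean}
\E\,\widehat\sigma_{ij,k}=\lambda\pom(f_if_j)+\int w(\|x\|/a_k)\,\mu_{ij}(\dd x).
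\end{equation}
For $\ell=1$, the test compares $Y_k(C_1)^2/\widehat\sigma_{11,k}$, computed with the hypothetical $\pom$, with a quantile of the $\chi^2_1$-distribution.

\subsection{Mixing coefficients and covariance inequalities}

For Borel sets $B,B'\subseteq\R^d$ let $\alpha(B,B')=\sup|\PP(A\cap A')-\PP(A)\PP(A')|$, where $A$ and $A'$ range over the $\sigma$-algebras generated by $X_M$ on $B\times\M$ and on $B'\times\M$. Let $\rho(B,B')\ge\alpha(B,B')$ be the maximal correlation of these $\sigma$-algebras. As in \cite[(2.9)]{HLS12}, mixing rates are non-increasing functions $\alpha^*,\alpha^{**}$ such that
\[
\alpha(K_a,K_{a+b}^c)\le\begin{cases}\alpha^*(b)&\text{for }\frac12\le a\le b,\\ a^{d-1}\alpha^{**}(b)&\text{for }\frac12\le b\le a.\end{cases}
\]
{\bf Condition $\boldsymbol{\alpha_4(\delta)}$}, for $\delta>0$:
\[
\E X(E_\bo)^{4+\delta}<\infty\qquad\text{and}\qquad\int_1^\infty r^{d-1}\alpha^*(r)^{\delta/(4+\delta)}\,\dd r<\infty .
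\]
By monotonicity this condition implies
\begin{equation}\label{small}
\alpha^*(r)^{\delta/(4+\delta)}=o(r^{-d}).
\end{equation}
Under the same condition for the $\beta$-mixing rate, Theorem~3.5 of \cite{HLS12} gives $\E(\widehat\sigma_{ij,k}-\sigma_{ij})^2\to0$ for every kernel, and Lemma~3.1 of \cite{HLS12} gives
\begin{equation}\label{tv}
|\gred|(\R^d)<\infty,\qquad\int\bigl|P_M^{\bo,x}(C_i\times C_j)-\pom(C_i)\pom(C_j)\bigr|\,\ared(\dd x)<\infty .
\end{equation}

Let $V,V'$ be complex random variables determined by $X_M$ on $K_a$ and on $z+K_a$, where $a\ge\frac12$ and $|z|>4a$. Since $z+K_a\subseteq K^c_{a+|z|/2}$, Davydov's inequality \cite[Section~1.2]{Dou94} yields
\begin{equation}\label{dav}
|\Cov(V,V')|\lesssim\alpha^*(|z|/2)^{1-2/p}\,\|V\|_p\|V'\|_p,\qquad 2<p\le\infty .
\end{equation}
For $p=2+\delta/2$ the exponent is $\delta/(4+\delta)$.

For a Poisson process $\Phi$ with intensity measure $\nu$ we use the multivariate Mecke equation
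\[
\E\Su_{y_1,\dots,y_j\in\Phi}u(y_1,\dots,y_j,\Phi)=\int\E\,u\Bigl(y_1,\dots,y_j,\Phi+\sum_i\delta_{y_i}\Bigr)\,\dd\nu^j\qquad(u\ge0)
\]
and the Poincar\'e inequality $\Var F\le\E\int(D_yF)^2\nu(\dd y)$ for square integrable $F=F(\Phi)$, where $D_yF=F(\Phi+\delta_y)-F(\Phi)$; see \cite[Theorems~4.4 and 18.7]{LP18}.

\section{Results}\label{sec:res}

\subsection{Arbitrary mixing rates and the integrability conditions}

\begin{Th}\label{th:any}
Let $d\ge1$, and let $\phi,\psi:[0,\infty)\to(0,\infty)$ be non-increasing with $\psi(r)\to0$. There is a stationary isotropic MPP with marks in $\{0,1\}$ such that $X(E_\bo)$ has moments of all orders and, with $C_1=\{0\}$, the following holds.
\begin{enumerate}
\item[\rm(i)] $\rho(B,B')\le\phi(r)$ for all Borel sets $B,B'$ with $\dist(B,B')\ge r\ge3$.
\item[\rm(ii)] Both quantities in \eqref{tv} are infinite for $i=j=1$. Moreover, as $R\to\infty$,
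\[
\frac{|\gred|(B(\bo,R))}{\psi(R)R^d}\to\infty\qquad\text{and}\qquad\frac{|\mu_{11}|(B(\bo,R))}{\psi(R)R^d}\to\infty .
\]
\item[\rm(iii)] For every CAS and all bandwidths there is a continuous kernel for which $|\widehat\sigma_{11,k}|\to\infty$ in probability along a subsequence.
\end{enumerate}
\end{Th}

Thus no rate of $\alpha$- or $\rho$-mixing implies Brillinger mixing, already at order two. Also, the integral in the formula $\sigma_{11}=\lambda\pom(f_1^2)+\int\dd\mu_{11}$ of \cite[Theorem~3.3]{HLS12} does not converge absolutely, although $\sigma_{11}$ exists by Lemma~\ref{le:var} below.

\subsection{Consistency under $\boldsymbol\alpha$-mixing}

The kernel in (iii) comes from the uniform boundedness principle. For more regular kernels, consistency can be proved without \eqref{tv}.

\begin{Th}\label{th:pos}
Let a stationary MPP satisfy Condition $\alpha_4(\delta)$. Then $\E(\widehat\sigma_{ij,k}-\sigma_{ij})^2\to0$ for every CAS and all bandwidths in each of the following cases:
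\begin{enumerate}
\item[\rm(a)] the kernel $w$ has bounded variation and $\alpha^*(r)=o(r^{-d(d-1)/2})$;
\item[\rm(b)] $x\mapsto w(\|x\|)$ is the Fourier transform of a finite complex measure on $\R^d$.
\end{enumerate}
\end{Th}

\subsection{Sharpness of the exponent $\boldsymbol{d(d-1)/2}$}

For $d\ge4$ consider the decreasing function $\vartheta(r)=r^{-d(d-1)/2}\log^d(e+r)$.

\begin{Th}\label{th:neg}
Let $d\ge4$, $c>0$ and $w=\ind_{[-1,1]}$, and fix a CAS and bandwidths. There is a stationary isotropic MPP with marks in $\{-1,1\}$ such that, with $C_1=\{1\}$, the following holds.
\begin{enumerate}
\item[\rm(i)] $X$ is a Poisson process of intensity $2$, and $\pom(C_1)=\frac12$.
\item[\rm(ii)] The MPP has mixing rates $\alpha^*(r)=O(\vartheta(r))$ and $\alpha^{**}(r)=O(r^{1-d}\vartheta(r))=o(r^{1-2d})$.
\item[\rm(iii)] $Y_k(C_1)$ converges in distribution to $\mathcal N(0,\sigma_{11})$, where $\sigma_{11}\ge\frac14$.
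\item[\rm(iv)] $\E(\widehat\sigma_{11,k}-c\,\sigma_{11})^2\to0$ along a subsequence.
\end{enumerate}
\end{Th}

Along this subsequence, which is itself a CAS, the test statistic converges in distribution to $\chi_1^2/c$ under the true hypothesis. For any nominal level, the limiting type I error can therefore be any number in $(0,1)$.

\begin{Cor}\label{cor}
Fix $d\ge1$ and $\delta>0$. Condition $\alpha_4(\delta)$ guarantees mean-square consistency of $\widehat\sigma_{ij,k}$ for all kernels of bounded variation if and only if
\[
\delta\,(d-3)\le8 .
\]
In particular, it does so for every $\delta>0$ if and only if $d\le3$.
\end{Cor}

Indeed, the inequality is equivalent to $d(4+\delta)/\delta\ge d(d-1)/2$. If it holds, then \eqref{small} gives the rate required in Theorem~\ref{th:pos}(a). If it fails, then $d\ge4$ and the MPP of Theorem~\ref{th:neg} with $c=2$ satisfies Condition $\alpha_4(\delta)$.

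\medskip\noindent
{\bf Remark:} Theorems~\ref{th:pos}(a) and \ref{th:neg} leave a gap of a factor $\log^dr$ in the mixing rate, which we do not close. It does not affect Corollary~\ref{cor}.

\section{Proofs}\label{sec:pro}

\subsection{Auxiliary lemmas}

Let $T_z(x)=|E_\bo\cap(E_z-x)|$. These functions are supported by $z+K_1$ and satisfy $\sum_{z\in\Z^d}T_z=1$. The first lemma reduces consistency to the behaviour of \eqref{mean}. Its first assertion follows Step~1 in the proof of \cite[Theorem~3.1]{HLS12}.

\begin{Lemma}\label{le:var}
Under Condition $\alpha_4(\delta)$ the limit $\sigma_{ij}$ exists, and
\begin{equation}\label{sigma}
\sigma_{ij}=\lambda\pom(f_if_j)+\sum_{z\in\Z^d}\int T_z\,\dd\mu_{ij}
\end{equation}
with an absolutely convergent series. Moreover, $\Var\widehat\sigma_{ij,k}\to0$ for every kernel.
\end{Lemma}

\begin{proof}
Let $U^i_z$ be the sum of $f_i(M_p)$ over $X_p\in E_z$. By \eqref{dav}, $|\Cov(U^i_y,U^j_z)|$ is bounded by a summable function of $z-y$. The same bound holds when the cubes are intersected with $W_k$. By convexity, for fixed $t$ and large $k$ the $t$-neighbourhood of $\partial W_k$ has volume at most
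\[
\bigl((1+t/\varrho(W_k))^d-(1-t/\varrho(W_k))^d\bigr)|W_k|=o(|W_k|).
\]
Hence the cubes meeting $\partial W_k$ contribute $o(1)$ to $Y_k(C_i)$ in $L^2$, and dominated convergence gives $\sigma_{ij}=\sum_z\E\,U^i_\bo U^j_z$. This is \eqref{sigma}.

Next write $\widehat\sigma_{ij,k}=\sum_zV_z$, where $V_z$ collects the terms with $X_p\in E_z$. There are $O(|W_k|)$ summands. With $a=a_k+\frac12$, the variable $V_z$ is determined by $X_M$ on $z+K_a$, and $|V_z|\lesssim X(E_z)X(z+K_a)/|W_k|$. Thus $\|V_z\|_{2+\delta/2}\lesssim a^d/|W_k|$. By \eqref{dav} and \eqref{band},
\[
\Var\widehat\sigma_{ij,k}\lesssim\frac{a^{2d}}{|W_k|}\Bigl(a^d+\sum_{|z|>4a}\alpha^*(|z|/2)^{\delta/(4+\delta)}\Bigr)\to0 .\qedhere
\]
\end{proof}

The second lemma estimates the mass of a ball from local Fourier transforms. It combines two classical devices: smoothing from inside and outside, as in lattice point counting \cite{Her62}, and the decomposition of a thin shell into flat pieces, as for spherical multipliers \cite{Fef73}.

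\begin{Lemma}\label{le:ball}
Let $\gamma(\dd x)=\mu(\dd x)-\lambda_*\dd x$ with a locally finite measure $\mu\ge0$ and $\lambda_*\ge0$. Suppose that
\begin{equation}\label{kappa}
\Bigl|\int e^{{\rm i}\langle\xi,x\rangle}T_z(x)\,\gamma(\dd x)\Bigr|\le\kappa(z)\qquad\text{for all }\xi\in\R^d,\ z\in\Z^d .
\end{equation}
Fix a smooth $H:\R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$, and put $G_r(x)=H((\|x\|^2-r^2)/r)$. Then, for $r\ge r_0(d)$ and $\varepsilon>0$, we have $|\int G_rT_z\,\dd\gamma|\lesssim\kappa(z)$ and
\begin{equation}\label{ball}
\Bigl|\gamma(B_r)-\int G_r\,\dd\gamma\Bigr|\lesssim\lambda_*\varepsilon r^{d-1}+\Bigl(r^{d-1}\log\Bigl(2+\frac1\varepsilon\Bigr)+\Bigl(\frac r\varepsilon\Bigr)^{\frac{d-1}2}\Bigr)\sup_{\|z\|\ge r/2}\kappa(z).
\end{equation}
Here $B_r$ is the open or the closed ball of radius $r$ about $\bo$, and the constants depend only on $d$ and $H$.
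\end{Lemma}

\begin{proof}
If $G$ is the Fourier transform of a finite complex measure, let $\|G\|_A$ be the total variation of that measure. By Fubini's theorem,
\begin{equation}\label{wiener}
\Bigl|\int GT_z\,\dd\gamma\Bigr|\le\|G\|_A\,\kappa(z).
\end{equation}
The norm $\|\cdot\|_A$ is invariant under invertible affine substitutions. It is bounded on any family of smooth functions with support in a fixed ball and uniformly bounded derivatives up to order $d+1$.

Put $u(x)=(\|x\|^2-r^2)/r$, so that $|u(x)|\ge|\,\|x\|-r|$. If $z+K_1$ misses $\{|u|\le1\}$, then $G_r$ is constant on $z+K_1$. Otherwise all derivatives of $u$ are $O(1)$ on $z+K_2$, and we apply \eqref{wiener} to $G_r$ times a smooth cutoff between $z+K_1$ and $z+K_2$. This proves the first assertion.

We claim that, for a fixed smooth $\chi$ supported by $[-2,2]$ and $0<t\le1$,
\begin{equation}\label{shell}
\Bigl|\int\chi(u/t)\,T_z\,\dd\gamma\Bigr|\lesssim\kappa(z)\,l^{1-d},\qquad\text{where } l=\min\{1,\sqrt{rt}\}\ge t .
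\end{equation}
Take a smooth partition of unity $\sum_{n\in\Z^d}\zeta(x/l-n)=1$ with $\zeta$ supported by $K_1$. Only $O(l^{1-d})$ of its members meet $\{|u|\le2t\}\cap(z+K_1)$, since their supports lie within $O(l)$ of the sphere $\partial B_r$ and within $O(1)$ of $z$. For such a member choose a unit vector $e$ with $\|re-ln\|\lesssim l$, and substitute $x=(r+ts)e+lv$ with $s\in\R$ and $v\perp e$. Then
\[
\frac{u(x)}t=\Bigl(2+\frac{ts}r\Bigr)s+\frac{l^2}{rt}\|v\|^2,\qquad\frac xl-n=\frac{re-ln}l+\frac tl\,se+v .
\]
On the support of $\chi(u/t)\zeta(x/l-n)$ we have $\|v\|\lesssim1$ and $|ts|\lesssim1$. For large $r$ this gives $2+ts/r\ge1$, and hence $|s|\lesssim1$. The coefficients $t/r$, $l^2/(rt)$ and $t/l$ are at most $1$. As a function of $(s,v)$, the product therefore has uniformly bounded support and derivatives, so its $A$-norm is $O(1)$. Summing \eqref{wiener} over $n$ proves \eqref{shell}.

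Now choose an integer $J\ge0$ such that $t=2^{-J}$ satisfies $t\le\min\{\varepsilon,1\}<2t$, and put $G^\pm=H(u/t\mp1)$. Then $G^-\le\ind_{B_r}\le G^+$ and $\int(G^+-G^-)\,\dd x\lesssim tr^{d-1}$. Since $\mu\ge0$,
\[
\int G^-\dd\gamma-O(\lambda_*tr^{d-1})\le\gamma(B_r)\le\int G^+\dd\gamma+O(\lambda_*tr^{d-1}).
\]
With $\chi_\pm(s)=H(s\mp1)-H(s)$ and $\chi_0(s)=H(s)-H(s/2)$ we have
\[
G^\pm-G_r=\chi_\pm(u/t)+\sum_{j=1}^J\chi_0(2^ju).
\]
Each summand meets the supports of $O(r^{d-1})$ functions $T_z$, all with $\|z\|\ge r/2$. By \eqref{shell},
\[
\Bigl|\int(G^\pm-G_r)\,\dd\gamma\Bigr|\lesssim r^{d-1}\bigl(J+1+(rt)^{-(d-1)/2}\bigr)\sup_{\|z\|\ge r/2}\kappa(z),
\]
which gives \eqref{ball}.
\end{proof}

Both of our examples consist of points taken from a Poisson process $\Phi$ and of a second process which is Poisson given $\Phi$. The next two lemmas bound their mixing coefficients.

\begin{Lemma}\label{le:poin}
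Let $\Phi$ be a Poisson process with $\sigma$-finite intensity measure $\nu$, and let $U$ be a measurable subset of its state space. If $f,g$ are bounded random variables which are conditionally independent given $\Phi$, and $F=\E(f\,|\,\Phi)$, $G=\E(g\,|\,\Phi)$, then
\[
|\Cov(f,g)|\le\Bigl(\Var g\;\E\int_{U^c}(D_yF)^2\,\nu(\dd y)\Bigr)^{1/2}+\Bigl(\Var f\;\E\int_U(D_yG)^2\,\nu(\dd y)\Bigr)^{1/2}.
\]
\end{Lemma}

\begin{proof}
The variables $F_0=\E(F\mid\Phi\cap U)$ and $G_0=\E(G\mid\Phi\cap U^c)$ are independent. Hence $\Cov(f,g)=\Cov(F-F_0,G)+\Cov(F_0,G-G_0)$. Apply the Cauchy--Schwarz inequality, and bound $\E(F-F_0)^2$ by the Poincar\'e inequality on $U^c$ with $\Phi\cap U$ fixed. Treat $\E(G-G_0)^2$ likewise.
\end{proof}

\begin{Lemma}\label{le:lik}
Let $(\bS,\pi)$ and $(\bT,\nu)$ be $\sigma$-finite standard Borel measure spaces, with $\bT$ partitioned into $\bT_1,\dots,\bT_n$. Let $q_s(t)>-1$ be bounded and jointly measurable, with $\nu(q_s\ne0)<\infty$. Suppose that, for all $l\le n$, $s\in\bS$ and $g\in L^2(\nu)$,
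\[
\int_{\bT_l}q_s^2\,\dd\nu\le b_l,\qquad\int_\bS\Bigl(\int_{\bT_l}q_sg\,\dd\nu\Bigr)^2\pi(\dd s)\le\eta_l^2\int g^2\,\dd\nu .
\]
Let $\E$ and $\E_s$ refer to Poisson processes with intensity measures $\nu$ and $(1+q_s)\nu$. Then every bounded measurable functional $f$ satisfies
\[
\int_\bS(\E_sf-\E f)^2\,\pi(\dd s)\le\Var f\;\sum_{l=1}^n\eta_l^2\,e^{b_1+\dots+b_l}.
\]
\end{Lemma}

\begin{proof}
Put $\Gamma_l(s,s')=\int_{\bT_l}q_sq_{s'}\,\dd\nu$ and let $a\in L^1(\pi)\cap L^2(\pi)$. By duality,
\begin{equation}\label{gram}
\iint a(s)a(s')\Gamma_l(s,s')\,\pi(\dd s)\pi(\dd s')\le\eta_l^2\|a\|_2^2 .
\end{equation}
The likelihood ratio at a configuration $\Psi$ is $Z_s=\exp(-\int q_s\,\dd\nu)\prod_{t\in\Psi}(1+q_s(t))$. The Poisson generating functional gives
\[
\Cov(Z_s,Z_{s'})=e^{\Gamma_1+\dots+\Gamma_n}-1=\sum_{l=1}^n\Gamma_lQ_l,\qquad Q_l=e^{\Gamma_1+\dots+\Gamma_{l-1}}\sum_{j\ge1}\frac{\Gamma_l^{j-1}}{j!},
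\]
with all kernels evaluated at $(s,s')$. We now use Schur's argument for products of positive definite kernels. The kernel $Q_l$ is a power series in $\Gamma_1,\dots,\Gamma_l$ with non-negative coefficients. Expanding $q_s$ in orthonormal bases therefore gives $Q_l(s,s')=\sum_ig_i(s)g_i(s')$, where $\sum_ig_i(s)^2\le e^{b_1+\dots+b_l}$. Apply \eqref{gram} to each $ag_i$ and sum over $i$ and $l$. This yields
\[
\Var\int a(s)Z_s\,\pi(\dd s)\le\|a\|_2^2\sum_l\eta_l^2e^{b_1+\dots+b_l}.
\]
Since $\int a(s)(\E_sf-\E f)\,\pi(\dd s)=\Cov(f,\int a(s)Z_s\,\pi(\dd s))$, the assertion follows from the Cauchy--Schwarz inequality and duality.
\end{proof}

\subsection{Proof of Theorem~\ref{th:any}}

We may decrease $\phi$ and increase $\psi$. So assume $\phi(r)\le e^{-r}$ and $\psi(r)\ge(1+r)^{-1/2}$.

\step{Step 1. Construction}
Fix radii $0=R_0<R_1<\cdots$ with $\psi(R_l)\le4^{-l}$ for $l\ge1$, and let $A_l=\{R_{l-1}<\|x\|\le R_l\}$. With frequencies $\omega_l$ to be chosen, put
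\[
h_l(x)=\tfrac12\cos(\omega_l\|x\|^2)\,\ind_{A_l}(x),\qquad h=\sum_{l\ge1}2^{-l}h_l .
\]
Let $\Phi$ be a Poisson process of intensity $1$ in $\R^d$. Let $\Phi'$ consist of its {\it isolated} points, those with no other point at distance at most $1$. This is Mat\'ern's first hard-core process, of intensity $\lambda_0=e^{-|B(\bo,1)|}$. Define
\[
L_l(x)=\prod_{y\in\Phi'}(1+h_l(x-y)),\qquad\Lambda_l(x)=L_l(x)/\E L_l(\bo).
\]
These are product-shot-noise fields, cf.\ \cite{JGMW15}. At most $n_l=(2R_l+1)^d$ factors differ from $1$. Hence $2^{-n_l}\le L_l\le(3/2)^{n_l}$ and $\Lambda_l\le3^{n_l}$, whatever the frequencies are.

Given $\Phi$, let $\Psi_1,\Psi_2,\dots$ be independent Poisson processes with intensity functions $2^{-l}\Lambda_l$. The MPP consists of $\Phi'$ with mark $0$ and $\bigcup_l\Psi_l$ with mark $1$. It is simple, its law is invariant under all isometries, and $\lambda=\lambda_0+1$.

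\step{Step 2. The maximal correlation}
We show that $\dist(B,B')\ge r\ge3$ implies
\begin{equation}\label{rho}
\rho(B,B')\le2\theta,\qquad\theta^2=\sum_{l:\,2R_l+2\ge r}c_l\,\|\widehat h_l\|_\infty^2,
\end{equation}
where $c_l$ depends only on $d,R_1,\dots,R_l$. By martingale convergence it suffices to consider bounded functions $f$ and $g$ of the restrictions of $(\Phi',\Psi_1,\dots,\Psi_n)$ to $B$ and to $B'$, for each $n$. Use Lemma~\ref{le:poin} with $U=\{y:\dist(y,B)<r/2\}$. Since $\dist(B,U^c)\ge r/2$ and $\dist(B',U)\ge r/2$, its two terms can be treated alike. It is thus enough to prove $\E\int_{U^c}(D_yF)^2\dd y\le\theta^2\Var f$.

The construction expresses $F$ as a function $\widetilde F(\Phi')$, which makes sense for every locally finite configuration. Adding $y$ to $\Phi$ either adds $y$ to $\Phi'$ or deletes the at most $3^d$ points of $\Phi'\cap B(y,1)$. Therefore $(D_yF)^2$ is at most
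\[
\bigl(\widetilde F(\Phi'\cup\{y\})-\widetilde F(\Phi')\bigr)^2+\sum_{j=1}^{3^d}\;\Su_{y_1,\dots,y_j\in\Phi'\cap B(y,1)}\bigl(\widetilde F(\Phi')-\widetilde F(\Phi'\setminus\{y_1,\dots,y_j\})\bigr)^2 .
\]
Deleting isolated points from $\Phi$ does not affect the isolation of the other points. We apply the Mecke equation, drop the requirement that the $y_i$ be isolated, and integrate over $y$. This gives
\begin{equation}\label{mecke}
\E\int_{U^c}(D_yF)^2\,\dd y\lesssim\E\int_\bS\bigl(\widetilde F(\Phi'\cup s)-\widetilde F(\Phi')\bigr)^2\pi(\dd s),
\end{equation}
with a constant depending only on $d$. Here $\bS$ consists of the tuples $s=(y_1,\dots,y_j)$, $1\le j\le3^d$, of diameter at most $2$ with $\dist(y_i,B)\ge r/2-1$ for all $i$, and $\pi$ is Lebesgue measure for each $j$.

Fix $\Phi$. Let $\bT_l=B\times\{l\}$ for $l\le n$, and let $\nu$ have density $2^{-l}\Lambda_l$ on $\bT_l$. Adding $s$ leaves $\Phi'\cap B$ unchanged and multiplies $\nu$ by $1+q_s$, where
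\[
q_s(x,l)=\prod_{i=1}^j(1+h_l(x-y_i))-1=\sum_{i=1}^jh_l(x-y_i)\prod_{m<i}(1+h_l(x-y_m)).
\]
In Lemma~\ref{le:lik} we can take $b_l$ depending only on $d$ and $R_l$. If $2R_l+2<r$, then $q_s=0$ on $\bT_l$ and we take $\eta_l=0$.

For the other $l$, let $v\in L^2(\nu)$. The $i$th summand contributes to $\int_{\bT_l}q_sv\,\dd\nu$ the value at $y_i$ of the convolution of $h_l$ with
\[
x\mapsto2^{-l}\ind_B(x)\,v(x,l)\,\Lambda_l(x)\prod_{m<i}(1+h_l(x-y_m)).
\]
Square this value and integrate over $\bS$. The variables $y_m$ with $m>i$ range over $B(y_1,2)$ and contribute a constant. Integration over $y_i\in\R^d$ is bounded by Plancherel's theorem, which produces the factor $\|\widehat h_l\|_\infty^2$. This settles $i=1$. For $i>1$ we first restrict $x$ to $B(y_1,R_l+2)$, which changes nothing on $\bS$. The remaining integration over $y_1,\dots,y_{i-1}$ then contributes at most a constant times $|B(\bo,R_l+2)|$. Since $\Lambda_l\le3^{n_l}$, we can take
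\[
\eta_l^2\lesssim3^{n_l}(R_l+2)^d\,\|\widehat h_l\|_\infty^2 .
\]
Lemma~\ref{le:lik}, \eqref{mecke} and $\E\Var(f\,|\,\Phi)\le\Var f$ now prove \eqref{rho}.

\step{Step 3. Choice of the frequencies}
For every $v\in L^1(\R^d)$,
\begin{equation}\label{chirp}
\sup_\xi\Bigl|\int e^{{\rm i}\omega\|x\|^2+{\rm i}\langle\xi,x\rangle}v(x)\,\dd x\Bigr|\to0\qquad\text{as }|\omega|\to\infty .
\end{equation}
For indicators of boxes this follows from the boundedness of Fresnel integrals, and the general case follows by approximation. The convergence is uniform on compact subsets of $L^1$.

Let $I=\ind\{\Phi(B(\bo,1))=0\}$ and
\[
e_l(x)=|\Cov(I,\Lambda_l(x))|+\sum_{j\le l}|\Cov(\Lambda_j(\bo),\Lambda_l(x))| .
\]
We claim that $\int e_l\,\dd x\to0$ as $\omega_l\to\infty$ with $\omega_1,\dots,\omega_{l-1}$ fixed. The function $e_l$ is uniformly bounded and vanishes for $\|x\|>2R_l+2$, so it suffices to fix $x\ne\bo$. As functions of $y$, both $h_l(x-y)$ and $h_l(-y)h_l(x-y)$ tend to $0$ weak$^*$ in $L^\infty$. For the first function use \eqref{chirp}. The second is a fixed integrable function times
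\[
\cos\bigl(\omega_l(2\|y-x/2\|^2+\|x\|^2/2)\bigr)+\cos\bigl(\omega_l(\|x\|^2-2\langle x,y\rangle)\bigr),
\]
so \eqref{chirp} and the Riemann--Lebesgue lemma apply.

Let $V$ be one of $1$, $I$ and $\Lambda_j(\bo)$, $j<l$. Condition on the number $N$ of points of $\Phi$ in a ball large enough to determine all variables involved. Expanding the products, we write $\E\,VL_l(x)-\E V$ and $\E L_l(\bo)L_l(x)-1$ as finite sums of integrals over $y_1,\dots,y_N$. Each integrand is a bounded function independent of $\omega_l$, multiplied by a non-empty product of weak$^*$ null functions of distinct variables. These integrals tend to $0$, since sums of tensor products are dense in $L^1$. As $L_l$ is uniformly bounded, we may average over $N$. Thus $\E\,VL_l(x)\to\E V$ and $\E L_l(\bo)L_l(x)\to1$, which proves the claim.

The variable $J_l=\int_{E_\bo}\Lambda_l(x)\,\dd x$ is bounded by $3^{n_l}$ and has mean $1$ and variance at most $\int e_l\,\dd x$. Hence $\|J_l\|_l\to1$. We can therefore choose $\omega_1,\omega_2,\dots$ successively so that
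\begin{equation}\label{choice}
\begin{gathered}
c_l\|\widehat h_l\|_\infty^2\le2^{-l-2}\phi(2R_l+2)^2,\qquad\int e_l\,\dd x\le1,\qquad\|J_l\|_l\le2,\\
\sup_R\Bigl|\int_{A_l\cap B(\bo,R)}\cos(2\omega_l\|x\|^2)\,\dd x\Bigr|\le1 .
\end{gathered}
\end{equation}
Assertion (i) follows from \eqref{rho}. Given $\Phi$, the number of points of mark $1$ in $E_\bo$ is Poisson with mean $\sum_l2^{-l}J_l$, and this mean lies in every $L^p$. Since $\Phi'(E_\bo)$ is bounded, $X(E_\bo)$ has all moments. In particular, Condition $\alpha_4(\delta)$ holds for every $\delta$.

\step{Step 4. Total variation and inconsistency}
Let $p_{ab}(x)$ be the second-order product density for marks $a,b$ at lag $x$. Then $p_{00}\le1$, and $p_{00}(x)=\lambda_0^2$ for $\|x\|>2$. The Mecke equation gives
\[
p_{01}(x)=p_{10}(x)=\sum_l2^{-l}(1+h_l(x))\,\E\,I\Lambda_l(x),\qquad p_{11}(x)=\sum_{j,l}2^{-j-l}\,\E\Lambda_j(\bo)\Lambda_l(x).
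\]
Write $\simeq$ for equality up to a function in $L^1(\R^d)$. By \eqref{choice} we have $p_{00}\simeq\lambda_0^2$, $p_{01}\simeq\lambda_0(1+h)$ and $p_{11}\simeq1$. Since $f_1(0)=1/\lambda$ and $f_1(1)=-\lambda_0/\lambda$,
\begin{equation}\label{dens}
\frac{\dd\gred}{\dd x}\simeq\frac{2\lambda_0}\lambda\,h,\qquad\frac{\dd\mu_{11}}{\dd x}=\frac{p_{00}-2\lambda_0p_{01}+\lambda_0^2p_{11}}{\lambda^2}\simeq-\frac{2\lambda_0^2}{\lambda^2}\,h .
\end{equation}
Let $R_{l-1}<R\le R_l$ with $l\ge2$. Then $|\cos t|\ge(1+\cos2t)/2$ and \eqref{choice} give
\[
\int_{B(\bo,R)}|h|\,\dd x\ge2^{-l-2}|B(\bo,R)|-1,\qquad\text{while }\psi(R)\le4^{1-l}.
\]
As $\psi(R)R^d\to\infty$, the two limits in (ii) follow from \eqref{dens}. On $\{\|x\|>2\}$ the measure integrated in the second part of \eqref{tv} equals $(\lambda_0/\lambda)^2|\gred|$. This completes (ii).

Finally, consider the functionals $v\mapsto\int v(\|x\|/a_k)\,\mu_{11}(\dd x)$ on the Banach space of continuous functions on $[0,\infty)$ vanishing outside $(0,\frac12)$. As $\mu_{11}$ has a radial density, their norms are $|\mu_{11}|(B(\bo,a_k/2))\to\infty$. By the uniform boundedness principle they are unbounded at some $v$ with $\|v\|_\infty\le1$. Let $w_0$ be a continuous kernel equal to $1$ on $[-\frac12,\frac12]$. Both functions $w_0(t)\pm v(|t|)$ are continuous kernels, and \eqref{mean} is unbounded for at least one of them. Since $\Var\widehat\sigma_{11,k}\to0$ by Lemma~\ref{le:var}, assertion (iii) follows.\hfill$\Box$

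\subsection{Proof of Theorem~\ref{th:pos}}

By bilinearity, $\mu_{ij}$ is a linear combination of four measures $\gamma=\gamma_{\ind_C,\ind_{C'}}$. In view of \eqref{mean} and Lemma~\ref{le:var}, it suffices to prove for each such $\gamma$ that
\begin{equation}\label{goal}
\int w(\|x\|/a)\,\gamma(\dd x)\to\Gamma:=\sum_z\int T_z\,\dd\gamma\qquad\text{as }a\to\infty .
\end{equation}

\step{Step 1. Classification of the points by local density}
Say that $X_p$ has class $m\ge0$ if $2^m\le X(X_p+K_1)<2^{m+1}$. Regarding the class as an additional mark preserves stationarity. Thus $\gamma=\sum_{m,n}\gamma^{mn}$ on bounded sets, where $\gamma^{mn}$ refers to a first point of class $m$ with mark in $C$ and a second point of class $n$ with mark in $C'$. Each $\gamma^{mn}$ is a positive measure minus $\lambda_{mn}$ times Lebesgue measure, where $\lambda_{mn}$ is the product of the two intensities.

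Let $N_m$ count the points of class $m$ in $E_\bo$, and put $N=X(K_{3/2})$. Then $N_m<2^{m+1}$ and $N_m\le N\ind\{N\ge2^m\}$. Hence $\E N_m\le2^{-3m}\E N^4$ and $\|N_m\|_{2+\delta/2}\le2^{-m}\|N\|_{4+\delta}^2$. In particular, $\lambda_{mn}\lesssim2^{-3(m+n)}$.

For $z\ne\bo$, the integral in \eqref{kappa} for $\gamma^{mn}$ equals $\E VV'-\E V\,\E V'$. Here $V$ is the sum of $e^{-{\rm i}\langle\xi,X_p\rangle}$ over the points of the first kind in $E_\bo$, and $V'$ is the sum of $e^{{\rm i}\langle\xi,X_q\rangle}$ over those of the second kind in $E_z$. These variables are determined by $X_M$ on $K_{3/2}$ and on $z+K_{3/2}$. By \eqref{dav} with $p=\infty$ and with $p=2+\delta/2$, condition \eqref{kappa} holds with
\begin{equation}\label{kmn}
\kappa_{mn}(z)\lesssim\min\bigl\{2^{m+n}\alpha^*(|z|/2),\;2^{-m-n}\alpha^*(|z|/2)^{\delta/(4+\delta)}\bigr\}\qquad\text{for }|z|>6 .
\end{equation}
For $|z|\le6$ the Cauchy--Schwarz inequality allows $\kappa_{mn}(z)\lesssim2^{-m-n}$. Consequently $\gamma$ satisfies \eqref{kappa} with $\kappa=\sum_{m,n}\kappa_{mn}$, and $\sum_z\kappa(z)<\infty$.

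In case (b), the norm $\|w(\|\cdot\|/a)\|_A$ does not depend on $a$. For fixed $z$ we have $\int w(\|x\|/a)T_z\,\dd\gamma\to\int T_z\,\dd\gamma$. So \eqref{goal} follows from \eqref{wiener} by dominated convergence.

\step{Step 2. Kernels of bounded variation}
In the same way, the first assertion of Lemma~\ref{le:ball} gives $\int G_r\,\dd\gamma\to\Gamma$. Fix $\eta>0$ and apply \eqref{ball} to $\gamma^{mn}$ with
\[
\varepsilon=\eta\,r^{1-d}\,2^{5(m+n)/2}.
\]
Put $\alpha_r=\alpha^*(r/(4\sqrt d))$. We use the second bound of \eqref{kmn} for the logarithmic term and the first bound for the last term. For $d\ge2$ we have $1-5(d-1)/4\le-1/4$, and so
\begin{multline*}
\Bigl|\gamma(B_r)-\int G_r\,\dd\gamma\Bigr|\lesssim\sum_{m,n\ge0}\Bigl(2^{-\frac{m+n}2}\eta+2^{-m-n}\alpha_r^{\frac\delta{4+\delta}}r^{d-1}\log\Bigl(2+\frac{r^{d-1}}\eta\Bigr)\\
+2^{-\frac{m+n}4}\eta^{-\frac{d-1}2}\alpha_r\,r^{\frac{d(d-1)}2}\Bigr).
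\end{multline*}
For $d=1$ the last term of \eqref{ball} is absorbed by the logarithmic one, and the same bound holds. Let $r\to\infty$, using \eqref{small} and assumption (a), and then let $\eta\to0$. We obtain, for open and for closed balls,
\begin{equation}\label{balls}
\gamma(B_r)\to\Gamma\qquad\text{as }r\to\infty .
\end{equation}

A kernel of bounded variation can be written for $t\ge0$ as
\[
w(t)=\int_{(0,1]}\ind\{t\le s\}\,\nu_1(\dd s)+\int_{(0,1]}\ind\{t<s\}\,\nu_2(\dd s),
\]
with finite signed measures whose total masses add up to $w(0)=1$. Since $\sup_r|\gamma(B_r)|<\infty$, Fubini's theorem, \eqref{balls} and bounded convergence give \eqref{goal}.\hfill$\Box$

\subsection{Proof of Theorem~\ref{th:neg}}

The marks will be driven by moving averages, as in the simulation model of \cite[Section~6.1]{HLS12}. Here the weights oscillate across thin spherical shells, which the rectangular kernel cuts in half. All implied constants in this proof depend only on $d$.

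\step{Step 1. The weight functions}
Fix a smooth $\chi$ with compact support in $(-1,1)$ and $\chi^{(d-1)}(0)=1$. Let $s_d$ be the surface area of the unit sphere. For $t\in\R$ and large $r$ put
\[
\varepsilon=r^{1-d}\log^2r,\qquad h(x)=\frac t{s_d\,\varepsilon\,\|x\|^{d-1}}\;\chi^{(d)}\Bigl(\frac{\|x\|-r}\varepsilon\Bigr).
\]
This function is supported by $\{r/2\le\|x\|\le2r\}$. Polar coordinates give
\begin{equation}\label{hint}
\int h\,\dd x=0,\qquad\int_{B(\bo,r)}h\,\dd x=t,\qquad\|h\|_\infty\lesssim\frac{|t|}{\log^2r},\qquad\|h\|_2^2\lesssim\frac{t^2}{\log^2r}.
\end{equation}
Let $J(\|\xi\|)$ be the Fourier transform of the uniform distribution on the unit sphere. The standard decay estimate for smooth densities on the sphere \cite[Chapter~VIII]{Ste93} gives $|J(s)|+|J^{(d)}(s)|\lesssim s^{-(d-1)/2}$. We have $\widehat h(\xi)=t\int\chi^{(d)}(s)J((r+\varepsilon s)\|\xi\|)\,\dd s$. Estimating this integral directly, and also after $d$ integrations by parts, we find
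\begin{equation}\label{hhat}
|\widehat h(\xi)|\lesssim|t|\,\frac{\min\{1,(\varepsilon\|\xi\|)^d\}}{(r\|\xi\|)^{(d-1)/2}}\le|t|\Bigl(\frac\varepsilon r\Bigr)^{\frac{d-1}2}=|t|\,r^{-\frac{d(d-1)}2}\log^{d-1}r .
\end{equation}

Let $\Phi$ be a Poisson process of intensity $1$ in $\R^d$ with independent uniform marks $e\in\{-1,1\}$, and put $S(x)=\sum_{(y,e)\in\Phi}e\,h(x-y)$. If $|u|\,\|h\|_\infty\le1$, then
\[
\E\exp(uS(\bo))=\exp\int(\cosh(uh)-1)\,\dd x\le\exp(u^2\|h\|_2^2).
\]
Take $u=1+4(d^2+1)\log r$. By \eqref{hint}, $\E\exp(u|S(\bo)|)$ stays bounded as $r\to\infty$ with $t$ fixed. Also $s\,\ind\{s>\frac14\}\le\exp(us)\,r^{-d^2-1}$ for $s\ge0$. Together with \eqref{hint} and \eqref{hhat} this shows that, for fixed $t$ and all sufficiently large $r$,
\begin{equation}\label{good}
\|h\|_\infty\le\tfrac14,\qquad\|h\|_2\le1,\qquad\|\widehat h\|_\infty\le\vartheta(r),\qquad\E\,|S(\bo)|\ind\{|S(\bo)|>\tfrac14\}\le r^{-d^2}.
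\end{equation}

\step{Step 2. Construction}
We choose pairs $(t_l,r_l)$, $l\ge1$, recursively, and write $h_l,S_l$ for the corresponding objects, all built from the same $\Phi$. The number $t_l$ is specified in \eqref{tl} below and depends only on $c$ and the earlier pairs. Given $t_l$, take $r_l=a_{k_l}$ with $k_l>k_{l-1}$ so large that \eqref{good} holds and $r_l\ge r_{l-1}^2$. Here $k_0=0$, and $r_0$ is a sufficiently large constant depending on $d$.

Let $\tau(s)=\max\{-\frac12,\min\{s,\frac12\}\}$. Given $\Phi$, let $\Psi_1,\Psi_2,\dots$ be independent Poisson processes on $\R^d\times\{-1,1\}$, where the points of $\Psi_l$ with mark $m$ have intensity function
\begin{equation}\label{int}
2^{-l-1}\bigl(1+m\,\tau(S_l(x))\bigr).
\end{equation}
Put $X_M=\Phi+\sum_l\Psi_l$. This MPP is stationary and isotropic. The sum of \eqref{int} over $l$ and $m$ equals $1$ for every $\Phi$, and the law of $X_M$ is invariant under reversal of all marks. This proves (i).

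\step{Step 3. The mixing rates}
Let $B,B',U$ be Borel sets with $\dist(B,U^c)\ge b/2$ and $\dist(B',U)\ge b/2$, where $b\ge\frac12$. Suppose that, for some $N\ge1$,
\begin{equation}\label{layer}
|\{x:\dist(x,\partial U)\le2s\}|\le Ns^d\qquad\text{for all }s\ge b/4 .
\end{equation}
We claim that
\begin{equation}\label{alpha}
\alpha(B,B')\lesssim\sqrt N\,\vartheta(b).
\end{equation}
As before, martingale convergence and Lemma~\ref{le:poin} reduce this to the bound $\E\int_\bS(D_sF)^2\pi(\dd s)\lesssim N\vartheta(b)^2$ and its counterpart for $B'$ and $U$, which is proved in the same way. Here $\bS=U^c\times\{-1,1\}$ carries the intensity measure $\pi$ of $\Phi$, and $F=\E(f\,|\,\Phi)$, where $|f|\le1$ and $f$ is a function of $(\Phi,\Psi_1,\dots,\Psi_n)$ restricted to $B$.

Fix $\Phi$, and let $\nu$ be the measure with density \eqref{int} on $\bT=B\times\{1,\dots,n\}\times\{-1,1\}$. Adding $s=(y,e)\in\bS$ leaves $\Phi$ unchanged on $B$ and multiplies $\nu$ by $1+q_s$, where
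\[
q_s(x,l,m)=\frac{m\,\Delta_l(x,s)}{1+m\,\tau(S_l(x))},\qquad\Delta_l(x,s)=\tau\bigl(S_l(x)+e\,h_l(x-y)\bigr)-\tau(S_l(x)).
\]
We have $|q_s|\le2|h_l(x-y)|\le\frac12$, and so $\int q_s^2\,\dd\nu\le4$. For $x\in B$, the difference $\Delta_l(x,s)$ vanishes if $4r_l<b$. It is bounded by $|h_l(x-y)|$ in absolute value, and it equals $e\,h_l(x-y)$ unless $x$ belongs to
\[
D_l=\{x:\ |S_l(x)|>\tfrac14,\ \dist(x,\partial U)\le2r_l\}.
\]
Use Plancherel's theorem on $B\setminus D_l$, and the inequalities of Minkowski and Cauchy--Schwarz on $B\cap D_l$. By \eqref{good}, every $v\in L^2(B)$ satisfies
\[
\Bigl\|\int_Bv(x)\Delta_l(x,\cdot)\,\dd x\Bigr\|_{L^2(\pi)}\le\bigl(\vartheta(r_l)+|D_l|^{1/2}\bigr)\|v\|_2 .
\]
For $g\in L^2(\nu)$ we have
\[
\int q_sg\,\dd\nu=\sum_{l,m}2^{-l-1}m\int_Bg(x,l,m)\Delta_l(x,s)\,\dd x,\qquad\int g^2\dd\nu\ge\sum_{l,m}2^{-l-2}\|g(\cdot,l,m)\|_2^2 .
\]
By the Cauchy--Schwarz inequality, Lemma~\ref{le:lik} applies to the trivial partition of $\bT$, with $b_1=4$ and
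\[
\eta_1^2\lesssim\sum_{l:\,4r_l\ge b}2^{-l}\bigl(\vartheta(r_l)^2+|D_l|\bigr).
\]
For these $l$, \eqref{good} and \eqref{layer} give $\E|D_l|\le4Nr_l^{d-d^2}\le4N\vartheta(r_l)^2$. Hence $\E\eta_1^2\lesssim N\vartheta(b/4)^2\lesssim N\vartheta(b)^2$, which proves \eqref{alpha}.

For $B=K_a$, $B'=K_{a+b}^c$ and $U=K_{a+b/2}$, condition \eqref{layer} holds with $N\lesssim(1+a/b)^{d-1}$. This gives (ii). If $B$ is a union of $j$ unit cubes, we take for $U$ its $b/2$-neighbourhood and obtain
\begin{equation}\label{cubes}
\alpha(B,B')\lesssim\sqrt j\,\vartheta(b)\qquad\text{whenever }\dist(B,B')\ge b\ge\tfrac12 .
\end{equation}

\step{Step 4. The mark correlations}
With an independent uniform sign $e$, put
\[
g_l(x)=\E\,e\,\tau\bigl(S_l(\bo)+e\,h_l(x)\bigr),\qquad g_{jl}(x)=\E\,\tau(S_j(\bo))\,\tau(S_l(x)).
\]
Since $f_1(m)=m/2$, the Mecke equation shows that $\mu_{11}$ has the density
\begin{gather*}
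\frac12\sum_l2^{-l}g_l+\frac14\sum_{j,l}2^{-j-l}g_{jl}=\sum_l\bigl(2^{-l-1}h_l+v_l\bigr),\\
\text{where}\quad v_l=2^{-l-1}(g_l-h_l)+\sum_{\max\{i,j\}=l}2^{-i-j-2}g_{ij}.
\end{gather*}
The function $v_l$ depends only on the first $l$ pairs $(t_j,r_j)$. We show that it is small in $L^1$.

The value $g_l(x)$ is the mean of $e\,[\tau(S_l(\bo)+e\,h_l(x))-\tau(S_l(\bo))]$. This variable lies between $0$ and $h_l(x)$, and it equals $h_l(x)$ if $|S_l(\bo)|\le\frac14$. Hence $|g_l|\le|h_l|$ and $\|g_l-h_l\|_1\lesssim r_l^{d-d^2}$.

Let $j\le l$. For $\|x\|>4r_l$ the two factors in $g_{jl}(x)$ are independent and centred, so $g_{jl}(x)=0$. The Mecke equation gives $\E\,\tau(S_j(\bo))S_l(x)=(g_j*h_l)(x)$. By \eqref{good} we therefore have $|g_{jl}-g_j*h_l|\le r_l^{-d^2}$ and $\|g_j*h_l\|_2\le\vartheta(r_l)$. It follows that $\|g_{lj}\|_1=\|g_{jl}\|_1\lesssim r_l^{d/2}\vartheta(r_l)$, and thus $\|v_l\|_1\lesssim2^{-l}r_l^{d/2}\vartheta(r_l)$. Since $r^{d/2}\vartheta(r)\to0$, a large $r_0$ ensures $\|v_l\|_1\le2^{-l-2}$ for all $l$.

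We complete the recursion by setting
\begin{equation}\label{tl}
\sigma^{(l)}=\frac12+\sum_{j<l}\int v_j\,\dd x,\qquad t_l=2^{l+1}(c-1)\,\sigma^{(l)} .
\end{equation}

\step{Step 5. The limits}
Put $v=\sum_lv_l$, so that $\|v\|_1\le\frac14$. The function $\sum_{|z|\le\lceil2r_l\rceil}T_z$ equals $1$ on the supports of $h_1,\dots,h_l$ and $0$ on the supports of all later $h_j$. Its integral against each $h_j$ therefore vanishes by \eqref{hint}. As $\lambda\pom(f_1^2)=\frac12$, and Condition $\alpha_4(9)$ holds by (i) and (ii), formula \eqref{sigma} gives
\[
\sigma_{11}=\frac12+\int v\,\dd x=\lim_{l\to\infty}\sigma^{(l)}\ge\frac14 .
\]
On the other hand, $\int_{B(\bo,r_l)}h_j\,\dd x$ equals $t_l$ for $j=l$ and $0$ otherwise. By \eqref{mean} and \eqref{tl},
\[
\E\,\widehat\sigma_{11,k_l}=\frac12+\int_{B(\bo,r_l)}v\,\dd x+(c-1)\sigma^{(l)}\to c\,\sigma_{11}.
\]
Lemma~\ref{le:var} now gives (iv).

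For (iii) we use Bolthausen's theorem \cite{Bol82}. It gives the CLT for a centred stationary field on $\Z^d$ with finite third moments and positive asymptotic variance, along finite sets increasing to $\Z^d$ with relatively negligible boundary, provided that
\[
\sum_mm^{d-1}\alpha_{i,j}(m)<\infty\quad(i+j\le4),\qquad\alpha_{1,\infty}(m)=o(m^{-d}),
\]
and that, for some $p>2$, the field lies in $L^p$ and $\sum_mm^{d-1}\alpha_{1,1}(m)^{1-2/p}<\infty$. Here $\alpha_{i,j}(m)$ refers to sets of at most $i$ and $j$ sites at distance at least $m$. The field $(U^1_z)$ from Lemma~\ref{le:var} has all moments, and $d(d-1)/2>d$. So the mixing conditions follow from \eqref{cubes} for large $p$. After integer shifts, every subsequence of the sets $\{z:E_z\subseteq W_k\}$ has a further subsequence increasing to $\Z^d$. The boundary cubes are negligible by the proof of Lemma~\ref{le:var}, and (iii) follows.\hfill$\Box$

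\section{Examples}\label{sec:ex}

\subsection{Standard kernels}

The rectangular kernel, the Bartlett kernel $(1-|t|)_+$ and the Epanechnikov kernel $(1-t^2)_+$ have bounded variation. For $d\le3$, Corollary~\ref{cor} therefore justifies all three under Condition $\alpha_4(\delta)$, even when \eqref{tv} fails. An infinitely differentiable kernel which is constant near $0$ satisfies the assumption of Theorem~\ref{th:pos}(b). Such a kernel is consistent under Condition $\alpha_4(\delta)$ in every dimension, and in particular for both processes constructed above. Integrability of the Fourier transform is also a familiar assumption on kernels for time series, see \cite{dJD00}.

\subsection{Ripley's $\boldsymbol K$-function}

The $K$-function satisfies $K(r)-|B(\bo,r)|=\gred(B(\bo,r))/\lambda$. By \eqref{balls} with $C=C'=\M$, this difference converges for every stationary PP which satisfies Condition $\alpha_4(\delta)$ and $\alpha^*(r)=o(r^{-d(d-1)/2})$.

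For $d\ge4$ the exponent is again sharp. Consider the points with mark $1$ in Theorem~\ref{th:neg}, where $c\ne1$. They form a PP of intensity $1$ with all moments and $\alpha^*(r)=O(\vartheta(r))$. Since $\ind_{C_1}=\frac12+f_1$, the Poisson property of $X$ and the symmetry of the marks give $K(r)-|B(\bo,r)|=\mu_{11}(B(\bo,r))$. This tends to $c\,\sigma_{11}-\frac12$ along $r_l$ and to $\sigma_{11}-\frac12$ along $2r_l$, so it has no limit.

\end{document}
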